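\documentclass[a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\DeclareMathOperator{\sign}{sign}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\cR}{\mathcal R}
\newcommand{\ii}{\mathrm i}

\begin{document}
\frenchspacing

\title[A logarithmic law for the damping of nonlinear oscillators]
{A logarithmic law for the damping of nonlinear oscillators by a weak common control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $N$ oscillators driven by one force of magnitude at most $\eps$. The potentials come from a compact class in which the frequency has a nonzero derivative with respect to the energy, such as pendulums below the separatrix. We find the minimum damping time up to a factor independent of $N$, provided that $\eps$ is polynomially small in $1/N$, in the initial amplitudes, and in the gaps between the rest frequencies and between the initial frequencies. In this range the time is $O(\eps^{-1}\log N)$. This order is attained for evenly spread rest frequencies and amplitudes of order one, where linear oscillators need time at least of order $\eps^{-1}\sqrt N$. Under similar restrictions, $N$ identical nonlinear oscillators can be brought close to rest asymptotically as fast as the most energetic one alone.
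\end{abstract}

\maketitle

\section{Introduction}

A force bounded by a small number $\eps$ stops a single oscillator in time of order $1/\eps$. For $N$ non-resonant linear oscillators under a common force, Ovseevich and Fedorov \cite{OF,FO} found the asymptotics of the minimum time $\tau$ and a feedback that attains it. Their large-energy limit is equivalent to $\eps\to0$. In this limit $\eps\tau$ tends to a norm of the vector of amplitudes, dual to the mean of $|\sum p_i\cos\theta_i|$ over independent phases. By the Khintchine inequality this norm is Euclidean up to an absolute factor. Thus $N$ linear oscillators of unit amplitude take about $\sqrt N$ times longer to stop than one.

Real pendulums and springs are nonlinear, and we show that this changes the answer. Suppose that each frequency has a nonzero derivative with respect to the energy, that the rest frequencies are distinct, and that the initial frequencies are distinct. Then $\eps\tau$ is comparable, uniformly in $N$, to the explicit functional $\cR$ defined in (\ref{R}) below (Theorem~\ref{main}). \emph{The factor $\sqrt N$ is replaced by at most $\log N$, and the logarithm is sharp} (Theorem~\ref{log}). No passage to the limit is involved: it suffices that $\eps$ be polynomially small in $1/N$, the frequency gaps and the amplitudes. For identical oscillators, which can only be brought close to rest, we find the exact asymptotics, and it does not depend on $N$ (Theorem~\ref{identical}).

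Recent work on time-optimal control of several oscillators \cite{BGL,DOM} concerns linear systems. One pendulum is treated in \cite{O}, and averaging of control systems with one fast angle is justified in \cite{BP}. The difficulties caused by resonances of two angles are examined numerically in \cite{DCP}. We know of no earlier sharp estimate of the dependence on $N$ in the nonlinear case. Averaging over independent phases cannot give one, since it again predicts at least $\sqrt N$ (see Section~\ref{final}).

\section{The problem statement}

The equations of motion are
\begin{equation}\label{syst}
\dot x_i=y_i,\qquad \dot y_i=-V_i'(x_i)+\eps u,\qquad |u|\le1,\qquad i=1,\dots,N,
\end{equation}
with a measurable scalar control $u$. We denote by $\tau$ the infimum of the times in which a given initial state can be steered to zero.

Fix $L,\bar v>0$ and a compact set $\mathcal V\subset C^\infty(\mathbb R)$ containing all $V_i$. We assume that for every $V\in\mathcal V$:
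\begin{itemize}
\item[(i)] $V(0)=V'(0)=0$, $V''(0)>0$, $xV'(x)>0$ for $0<|x|\le L$, and $V(\pm L)>\bar v^2/2$;
\item[(ii)] the frequency of free oscillations in this well has a nonzero derivative with respect to the energy $E$ on $[0,\bar v^2/2]$.
\end{itemize}
Examples are the pendulums $\alpha^2(1-\cos x)$ with $\bar v<2$ and the Duffing oscillators $\alpha^2x^2/2+x^4/4$, where $1\le\alpha\le2$. The positive constants $c,C$, and those implied by $O$ and $\asymp$, depend only on $\mathcal V,L,\bar v$. Vector norms $|\cdot|$ are Euclidean.

\subsection{Amplitudes and phases}
We call $v=\sqrt{2E}$ the amplitude. Put $q=\sign(x)\sqrt{2V(x)}$, write $dq/dx=\varkappa(q)>0$, and let $q=-v\cos\varphi$, $y=v\sin\varphi$. Then $\dot v=\eps u\sin\varphi$ and $\dot\varphi=\varkappa(q)+\eps u\,v^{-1}\cos\varphi$. Introduce the phase
$\theta=\omega(v)\int_0^\varphi d\varphi'/\varkappa(-v\cos\varphi')$, where the frequency $\omega(v)$ makes a full turn equal to $2\pi$. We get
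\begin{equation}\label{polar}
\dot v_i=\eps u\,\sigma_i(v_i,\theta_i),\qquad
\dot\theta_i=\omega_i(v_i)+\eps u\,g_i(v_i,\theta_i).
\end{equation}
The functions $\omega_i$, $\sigma_i=\sin\varphi$ and $vg_i$ are uniformly smooth for $0\le v\le\bar v+c$. The function $\sigma_i$ is odd in $\theta$ and positive on $(0,\pi)$. Hence its $l$th Fourier coefficient is $O(l^{-2})$, and its first sine coefficient is at least $c$. Put
\[
\alpha_i=\omega_i(0),\qquad \beta_i=\frac{d\omega_i}{dv},\qquad
m_i(v)=\frac1{2\pi}\int_0^{2\pi}|\sigma_i(v,\theta)|\,d\theta .
\]
We call $\alpha_i$ the rest frequency. By (i) and (ii),
\begin{equation}\label{twist}
\omega_i\asymp1,\qquad m_i\asymp1,\qquad |\beta_i(v)|\asymp v,\qquad |\omega_i(v)-\alpha_i|\asymp v^2 .
\end{equation}

\subsection{The functional}
Let $v_i^0$ be the initial amplitudes, and $d_i=|\omega_i(v_i^0)-\alpha_i|$. For a dyadic interval $Q=[j2^k,(j+1)2^k)$, $j,k\in\mathbb Z$, of length $|Q|$, put
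$I_Q=\{i:\alpha_i\in Q,\ d_i\ge|Q|\}$. Define
\begin{equation}\label{R}
\cR=\max_\mu\Phi(\mu),\qquad \Phi(\mu)=\sum_Q\sqrt{|Q|\,\mu(I_Q)},
\end{equation}
where $\mu$ runs over the probability measures on $\{1,\dots,N\}$. Only intervals with $I_Q\ne\emptyset$ are denoted by $Q$ from now on. If $n(\ell)\le N$ of them have length $\ell$, then
\begin{equation}\label{scale}
\sum_{|Q|=\ell}\sqrt{|Q|\,\mu(I_Q)}\le\sqrt{\ell\,n(\ell)} .
\end{equation}
So the series converges uniformly and the maximum exists. Point masses show that $\cR\ge c\max v_i^0$.

\subsection{The range of parameters}
Let $\delta>0$ be such that, for all $i$ and all $j\ne i$,
\begin{gather}
N\le1/\delta,\qquad \delta\le v_i^0\le\bar v,\qquad
|\omega_i(v_i^0)-\omega_j(v_j^0)|\ge\delta,\label{H1}\\
|\alpha_i-\alpha_j|\ge\delta .\label{H2}
\end{gather}
The initial phases are arbitrary, and no other non-resonance condition is imposed. We assume throughout that
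\begin{equation}\label{H3}
\delta\le\delta_0,\qquad 0<\eps\le\delta^{A},
\end{equation}
where $\delta_0=\delta_0(\mathcal V,L,\bar v)$ is small and $A$ is a large absolute constant. We write $X=\tO(Y)$ if $|X|\le\delta^{-K}Y$ with an absolute constant $K$. The exponent $A$ is chosen last, so that each of the finitely many errors $\tO(\eps^\gamma)$, $\gamma>0$, met below is smaller than the power of $\delta$ with which it is compared. Finally, $\ell_0$ is the power of two in $(\delta^{10}/2,\delta^{10}]$.

\section{The proposed method}

A nonlinear oscillator can follow a drive whose frequency changes slowly. This is autoresonance \cite{FF}, and capture into resonance was proposed as a control method in \cite{VM}. We use the fact that one tone can carry any number of oscillators at the price of one. By the Bessel inequality, the prices of different tones add in squares.

Heuristically, oscillators at distance $\ell$ from their rest frequencies have amplitudes about $\sqrt\ell$ and fit into $O(1/\ell)$ groups. Halving $\ell$ thus takes time $O(\sqrt\ell\cdot\sqrt{1/\ell})/\eps$. The groups must then split, because their members have different destinations. After $\log N$ halvings the remaining cost is $O(1/\eps)$. The resulting trees resemble those of branched transport \cite{Xia}, and (\ref{R}) resembles a majorizing measure functional \cite{Tal}, but neither theory is used.

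We combine three controls. \emph{Transport} moves groups at full speed, but has to start from special phases. \emph{Tuning} is slow and exact, and joins consecutive transports. A \emph{terminal} control of dry-friction type finishes the motion. All three rest on the observability estimate of the next section.

\section{Observability on a block}

On a time interval of length $T$, called a block, $\langle\cdot\rangle$ denotes the mean and $\|\cdot\|_p$ the $L^p$ norm for the normalized measure. We use the following consequence of the Montgomery--Vaughan inequality \cite{MV}. If real numbers $\nu_k$ differ pairwise by at least $\gamma$, and $T\gamma\ge1$, then
\begin{equation}\label{sieve}
\Big\|\sum a_ke^{\ii\nu_kt}\Big\|_2^2\le C\sum|a_k|^2 .
\end{equation}
The last assertion of the next lemma is the classical fourth-moment argument for sets with distinct pairwise sums \cite{Rud}.

\begin{lemma}\label{obs}
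Let $W(t)=\sum_kW_k(\phi_k+\nu_kt)$ have at most $N$ terms. Suppose that the $\nu_k\asymp1$ differ pairwise by at least $\gamma\le1$, and $T\gamma\ge\delta^{-2}$. Let the $W_k$ be real $2\pi$-periodic functions with zero mean, $|\widehat W_k(1)|\ge c\lambda_k$ and $|\widehat W_k(l)|\le C\lambda_kl^{-2}$. Then
\[
\|W\|_2\asymp|\lambda|,\qquad \|W\|_1\ge c|\lambda|/\sqrt N .
\]
If the sums $\nu_k+\nu_{k'}$, $k\le k'$, also differ pairwise by at least $\gamma$, then $\|W\|_1\ge c|\lambda|$.
\end{lemma}

\begin{proof}
Let $W^{(l)}=\sum_k\widehat W_k(l)e^{\ii l(\phi_k+\nu_kt)}$. By (\ref{sieve}), $\|W^{(l)}\|_2\le C|\lambda|l^{-2}$, so $\|W\|_2\le C|\lambda|$.

Cover the frequency range by $O(1)$ consecutive bands $B=[\nu,3\nu/2)$. For one band, let $\lambda_B$ and $\lambda_<$ be the parts of $\lambda$ with $\nu_k\in B$ and with $\nu_k<\nu$. Let $H$ be the part of $W^{(1)}$ with $\nu_k\in B$, and $W_\ge$ the part of $W$ with $\nu_k\ge\nu$. All off-diagonal frequencies in $W_\ge\overline H$ have modulus at least $c\gamma$. Therefore
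\[
|\langle W_\ge\overline H\rangle|\ge c|\lambda_B|^2-\frac{CN}{T\gamma}|\lambda||\lambda_B| .
\]
Since $\|H\|_2\le C|\lambda_B|$ and $\|W_\ge\|_2\le\|W\|_2+C|\lambda_<|$, we get
$|\lambda_B|\le C(\|W\|_2+|\lambda_<|+\delta|\lambda|)$.
Induction over the bands gives $|\lambda|\le C\|W\|_2+C\delta|\lambda|$, and so $\|W\|_2\ge c|\lambda|$. The first $L^1$ bound follows from $\|W\|_\infty\le C\sqrt N|\lambda|$.

Under the additional hypothesis, (\ref{sieve}) applies to $(W^{(l)})^2$ and gives $\|W^{(l)}\|_4\le C|\lambda|l^{-2}$. Now sum over $l$ and use $\|W\|_2^3\le\|W\|_1\|W\|_4^2$.
\end{proof}

Let $\Pi$ be the box of frequency vectors for which $\delta^6\le v_i\le\bar v+\delta$. In its $\eps^{1/3}$-neighbourhood we use $(\omega_i,\theta_i)$ as coordinates. With the force $f=\eps u$,
\[
\dot\omega_i=f\,b_i(\omega_i,\theta_i),\qquad
\dot\theta_i=\omega_i+f\,g_i(\omega_i,\theta_i),\qquad b_i=\beta_i\sigma_i .
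\]
Here $b_i$ and $\partial_\theta b_i$ are $O(1)$, while $1/\beta_i$, $g_i$ and the first derivatives of $b_i,g_i$ are $\tO(1)$.

Suppose that $|f|\le a$ on $[0,T]$, where $T\ge1$ and $aT\le\sqrt\eps$. Quantities without a time argument refer to $t=0$. Put $\sigma_i^0(t)=\sigma_i(v_i,\theta_i+\omega_it)$. The amplitude changes by $O(aT)$, and the phase differs from $\theta_i+\omega_it$ by $\tO(aT^2)$. Substitution in the equations gives, for each oscillator separately and $t\le T$,
\begin{equation}\label{block}
\begin{aligned}
v_i(t)-v_i&=\textstyle\int_0^tf\sigma_i^0\,dt'+\tO(a^2T^3),\\
\omega_i(t)-\omega_i&=\textstyle\beta_i\int_0^tf\sigma_i^0\,dt'+\tO(a^2T^3),\\
\theta_i(T)-\theta_i-\omega_iT&=\textstyle\beta_i\int_0^T(T-t)f\sigma_i^0\,dt+\tO(a^2T^4+aT).
\end{aligned}
\end{equation}
The errors will be removed by a standard device.

\begin{lemma}\label{brouwer}
Let a linear map $\mathcal L:L^\infty\to\mathbb R^{2N}$ send the unit ball onto a set containing the ball $|\xi|\le r\sqrt{2N}$. Let $\mathcal F$ be continuous on the unit ball, with $|\mathcal F-\mathcal L|\le r/2$ there. Then the image of $\mathcal F$ contains the ball $|\zeta|\le r/2$.
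\end{lemma}

\begin{proof}
Preimages of the coordinate vectors define a linear right inverse $R$ with $\|R\xi\|_\infty\le|\xi|/r$. Apply the Brouwer theorem to $\xi\mapsto\xi-\mathcal F(R\xi)+\zeta$ on $|\xi|\le r$.
\end{proof}

\section{Control in the nonlinear zone}\label{high}

Condition (\ref{H2}) is not used in this section, and all motions stay within $\eps^{1/3}$ of $\Pi$. A state is called \emph{separated} if its frequencies differ pairwise by at least $\eps^{2/3}$.

\subsection{Tuning}

\begin{lemma}\label{tuning}
Let $(\omega,\theta)$ and $(\tilde\omega,\tilde\theta)$ be separated states with $\omega,\tilde\omega\in\Pi$. The first can be steered exactly to the second in time $\tO(|\omega-\tilde\omega|/\eps+\eps^{-2/3})$.
\end{lemma}

\begin{proof}
\emph{One block.} Suppose that the frequency gaps are at least $\Delta\in[\eps^{2/3},\eps^{1/2}]$. Take $T=\delta^{-4}/\Delta$ and $f=\eta T^{-2}w$, where $|w|\le1$ and $0<\eta\le1$. Then $|f|\le\eps$. By (\ref{block}), the vector
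\[
Z=\big(T(\omega(T)-\omega),\ \theta(T)-\theta-\omega T\big)
\]
equals $\eta\,(\mathcal Lw+\tO(\eta+1/T))$, where $\mathcal Lw$ has components $\beta_i\langle w\sigma_i^0\rangle$ and $\beta_i\langle(1-t/T)w\sigma_i^0\rangle$.

The support function of $\{\mathcal Lw:|w|\le1\}$ at $(p_i/\beta_i,q_i/\beta_i)_i$ is
$\|\sum(p_i+(1-t/T)q_i)\sigma_i^0\|_1$.
One of $|p+q|$, $|p|$ is at least $(|p|+|q|)/3$. At the corresponding end of the block take a subinterval of length $\delta^2T$. Freezing the coefficients there causes an error of at most $\delta^2\sqrt N|q|$. So by Lemma~\ref{obs} the support function is at least $c\delta^2(|p|+|q|)/\sqrt N$.

Choose $\eta$ to be a sufficiently high absolute power of $\delta$. Lemma~\ref{brouwer} shows that all values $|Z|\le\kappa$ are attained exactly, where $1/\kappa=\tO(1)$.

\emph{States with the same order of frequencies.} Let $\mathbf r_i$ be the rank of $\omega_i$ in increasing order. Move the frequency vector, block by block, along the polygon
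\[
\omega\ \to\ \omega+\sqrt\eps\,\mathbf r\ \to\ \tilde\omega+\sqrt\eps\,\mathbf r\ \to\ \tilde\omega .
\]
At $\omega+h\mathbf r$ we may take $\Delta=\max(\eps^{2/3},h)$. Each dyadic range of $\Delta$ needs $\tO(1)$ blocks of length $\tO(1/\Delta)$. So the first side takes time $\tO(\eps^{-2/3})$, and likewise the third. On the second side we take $\Delta=\sqrt\eps$, and the time is $\tO(|\omega-\tilde\omega|/\eps+\eps^{-1/2})$. Finally, $\lceil\pi\sqrt N/\kappa\rceil$ blocks with no net change of frequency produce any prescribed phases.

\emph{Exchange of two frequencies.} Suppose that $\omega_j-\omega_i=\eps^{2/3}$ and all other gaps are at least $\sqrt\eps$. Apply $u=\sign\sin\omega_it$ for time $\eps^{-2/5}$. Every frequency changes by $O(\eps^{3/5})$. By (\ref{block}), for a suitable choice of $\theta_i,\theta_j\in\{0,\pi\}$, the frequency $\omega_i$ rises and $\omega_j$ falls by at least $c\delta^6\eps^{3/5}$. The new state is separated, and only this pair has changed order.

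\emph{The general case.} Keeping the respective orders, replace the $\omega_i$ by distinct even multiples of $2\sqrt\eps$, and the $\tilde\omega_i$ by distinct odd multiples. The changes are $O(N\sqrt\eps)$. Move the frequencies to their new places one at a time. This requires at most $N^2$ exchanges. The state needed for each exchange, including its phases, is prepared by an order-preserving transfer over a distance $\tO(|\omega-\tilde\omega|+\sqrt\eps)$. One more such transfer reaches $(\tilde\omega,\tilde\theta)$.
\end{proof}

\subsection{Transport}
Divide the oscillators into groups $\Gamma_k$. To each group attach a \emph{tone} $\nu_k(s)$, an affine function of the slow time $s=\eps t\in[0,S]$. Assume that the planned frequency vector, $\omega_i=\nu_k(s)$ for $i\in\Gamma_k$, lies in $\Pi$. We evaluate $v_i,\beta_i,m_i$ along this plan and put $\xi_i=|\nu_k'/\beta_i|$, the planned rate of change of the amplitude. Call $s$ \emph{regular} if
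\begin{equation}\label{regular}
\Big|\sum n_k\nu_k(s)\Big|\ge\eps^{1/10}
\end{equation}
for all nonzero integer vectors $n$ with at most four nonzero entries and $|n_k|\le\delta^{-6}$. There are $\tO(1)$ such vectors.

\begin{lemma}\label{transport}
There is $c_0=c_0(\mathcal V,L,\bar v)>0$ with the following property. Let $S\ge2\sqrt\eps$, let all $s\in[0,S]$ be regular, and let one of two conditions hold throughout $[0,S]$:
\begin{itemize}
\item[A)] $\sum_k\max_{i\in\Gamma_k}\xi_i^2\le c_0^2$;
\item[B)] all tones except $\nu_1$ are constant, and $\xi_i\le(1-\delta)m_i$ for $i\in\Gamma_1$.
\end{itemize}
Then (\ref{syst}) has a motion of duration $S/\eps$ in which the frequency of each $i\in\Gamma_k$ starts at $\nu_k(0)+i\eps^{2/3}$ and ends at $\nu_k(S)+i\eps^{2/3}$. In particular, both end states are separated.
\end{lemma}

\begin{proof}
\emph{The control.} Put $t_1=S/\eps$ and $\phi_k(t)=\int_0^t\nu_k(\eps t')\,dt'$. Divide $[0,t_1]$ into blocks of length $T\asymp\eps^{-1/5}$. On a block, freeze $v_i,\beta_i,\xi_i$ and replace $\phi_k$ by its tangent line $\phi_k^0$, all at the left end. For $i\in\Gamma_k$ put
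\[
w_i^+=\sigma_i(v_i,\phi_k^0),\qquad w_i^-=-\sigma_i(v_i,\phi_k^0+\pi).
\]
Both functions have the sign of $\sin\phi_k^0$.

We claim that for every vector $(a_k)$ with $|a|\le2c_0$ there is a control $|u|\le1$ with $\langle uw_i^\pm\rangle\ge a_k$ for all $k$ and all $i\in\Gamma_k$. Otherwise the separation theorem gives $p_i^\pm\ge0$ such that
\[
\Big\|\sum_{i,\pm}p_i^\pm w_i^\pm\Big\|_1<\sum_ka_k\lambda_k\le2c_0|\lambda|,
\qquad \lambda_k=\sum_{i\in\Gamma_k}(p_i^++p_i^-).
\]
The first sine coefficients within a group are all at least $c$, so they do not cancel. By (\ref{regular}), the last assertion of Lemma~\ref{obs} applies to the sums over the groups. This is a contradiction if $c_0$ is small.

In both cases we can now arrange that
\begin{equation}\label{margin}
\langle uw_i^\pm\rangle\ge\xi_i+\delta^2/2\quad\text{for all }i .
\end{equation}
In case A take $a_k=\max_{\Gamma_k}\xi_i+\delta$. In case B take
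$u=(1-\delta)\sign\sin\phi_1^0+\delta u_1$, where $u_1$ corresponds to $a_k=\delta$ for all $k$. The mean of $w_i^\pm\sign\sin\phi_1^0$ is $m_i+O(1/T)$ for $i\in\Gamma_1$. For the other $i$ it is $O(\delta^3)+\tO(\eps^{1/10})$: truncate both Fourier series at order $\delta^{-6}$ and use (\ref{regular}). This proves (\ref{margin}).

\emph{The trajectories.} The control is now fixed, so the oscillators can be treated separately. We adapt the method of lower and upper solutions \cite{DH}. Drop the indices and put $\psi=\theta-\phi$, $J=\omega-\nu$. Let $\psi_+=0$ if $\beta>0$ and $\psi_+=\pi$ if $\beta<0$, and let $\psi_-=\psi_+-\pi$. By (\ref{margin}), on each block
\begin{equation}\label{barrier}
\pm\big(\beta\langle u\,\sigma(v,\phi^0+\psi_\pm)\rangle-\nu'\big)\ge c\delta^8 .
\end{equation}
Let $[\psi]$ be the point of $[\psi_--\delta^{10},\psi_++\delta^{10}]$ nearest to $\psi$, and $[J]$ the point of $[-\eps^{2/5},\eps^{2/5}]$ nearest to $J$. Consider the truncated equations
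\[
\dot\psi=[J]+\eps u\,g(\nu+[J],\phi+[\psi]),\qquad
\dot J=\eps u\,b(\nu+[J],\phi+[\psi])-\eps\nu' .
\]
Their right-hand sides are bounded and Lipschitz in $(\psi,J)$. Also $|\dot J|\le C\eps$ and $\dot\psi=[J]+\tO(\eps)$. While $\psi\ge\psi_+$, the value of $b$ differs from $\beta\sigma(v,\phi^0+\psi_+)$ by $O(\delta^{10})+\tO(\eps^{2/5})$. Summing (\ref{barrier}) over whole blocks, we obtain
\begin{equation}\label{convex}
J(t'')-J(t')\ge\delta^9\eps(t''-t')-C\eps^{4/5}
\quad\text{if }\psi\ge\psi_+\text{ on }[t',t''].
\end{equation}
The same bound holds for $-J$ if $\psi\le\psi_-$.

Fix $J(0)=i\eps^{2/3}$ and vary $\psi(0)\in\mathbb R$. Since $t_1\ge2\eps^{-1/2}$, we have $J(t_1)>J(0)$ for very large $\psi(0)$, and $J(t_1)<J(0)$ for very negative $\psi(0)$. So some solution has $J(t_1)=J(0)$. It remains to show that the truncations are inactive along it.

Suppose that the maximum of $\psi$, attained at $t_*$, exceeds $\psi_++\delta^{10}$. Put $J_0=N\eps^{2/3}$. Then $|J(t_*)|\le J_0$. At an end point this is the boundary condition, and at an interior maximum $J=\tO(\eps)$. On one side of $t_*$ there is room for an interval of length $\eps^{-1/2}$. At distance $h$ from $t_*$ in this interval, as long as $\psi\ge\psi_+$, inequality (\ref{convex}) gives
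\[
\psi-\psi(t_*)\ge\tfrac12\delta^9\eps h^2-3J_0h .
\]
Since $3J_0h\le3N\eps^{1/6}<\delta^{10}$, the condition $\psi\ge\psi_+$ persists on the whole interval. At $h=\eps^{-1/2}$ the right-hand side is positive, a contradiction. The minimum is treated in the same way, so $\psi=[\psi]$.

If $|J|\ge\eps^{2/5}$ at some moment, then $|J|\ge\eps^{2/5}/2$ on an interval of length $\eps^{-1/2}$. There $\psi$ changes by at least $\eps^{-1/10}/4$, which is impossible. So $J=[J]$.
\end{proof}

\subsection{A complete move}
Let $\omega,\tilde\omega$ be frequency vectors whose amplitudes lie in $[2\delta^6,\bar v]$. Put $i$ and $j$ in one group if $\omega_i=\omega_j$ and $\tilde\omega_i=\tilde\omega_j$. Define
\[
\Lambda=\Big(\sum_k\max_{i\in\Gamma_k}\max\frac{|\tilde\omega_i-\omega_i|^2}{\beta_i^2}\Big)^{1/2},
\qquad
\Lambda_1=\max_i\max\frac{|\tilde\omega_i-\omega_i|}{|\beta_i|m_i},
\]
where the inner maxima are over the segment from $\omega_i$ to $\tilde\omega_i$.

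\begin{proposition}\label{move}
Every separated state with frequency vector within $\sqrt\eps$ of $\omega$ can be steered to every separated state with frequency vector within $\sqrt\eps$ of $\tilde\omega$ in time at most $(S+\eps^{1/30})/\eps$, where $S=2\Lambda/c_0$. If only one group moves, one may take $S=(1+2\delta)\Lambda_1$.
\end{proposition}

\begin{proof}
Traverse the segment uniformly in slow time $S=\tO(1)$. Add to the tones independent random constants, uniform on $[0,\eps^{1/20}]$. This changes $\beta_i,m_i$ by factors $1+\tO(\eps^{1/20})$, so condition A, respectively B, holds. For given $n$ and $s$, inequality (\ref{regular}) fails with probability at most $2\eps^{1/20}$. Hence for some choice of the constants the irregular times have measure $\tO(\eps^{1/20})$. They form $\tO(1)$ intervals, because the tones are affine.

Apply Lemma~\ref{transport} on each maximal regular interval of length at least $2\sqrt\eps$. These motions take total time at most $S/\eps$. Join them to each other and to the given end states by Lemma~\ref{tuning}. There are $\tO(1)$ junctions, each of size $\tO(\eps^{1/20})$ in frequency. Their total time is $\tO(\eps^{-19/20})\le\eps^{1/30}/\eps$.
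\end{proof}

Separated states exist within $\sqrt\eps$ of any such frequency vector, so moves can be concatenated.

\section{Control near the terminal point}

\begin{lemma}\label{terminal}
Under (\ref{H2}), every state with $|v|\le\delta^4$ can be steered to zero in time at most $\delta^3/\eps$.
\end{lemma}

\begin{proof}
The variables $z_i=y_i+\ii\alpha_ix_i$ satisfy $|z_i|\asymp v_i$ and
$\dot z_i=\ii\alpha_iz_i+f+O(v_i^2)$.
On a block of length $T=\delta^{-3}$ put $Y=\operatorname{Re}\sum z_i(0)e^{\ii\alpha_it}$. Apply the force $f=-a\sign Y$ with $a=\min(\eps,\delta^5|v|)$, where $v=v(0)$. Lemma~\ref{obs} gives $\|Y\|_1\ge c\sqrt\delta\,|v|$. Since $v_i(t)\le v_i+aT$,
\[
\Big|\sum y_i-Y\Big|\le CT|v|^2+CNaT\le C\delta|v| .
\]
The total energy $|v|^2/2$ has derivative $f\sum y_i$. So $|v|$ decreases over the block by at least $c\sqrt\delta\,aT$. Repeating this, we reach $|v|\le\eps$ in time $C\delta^{7/2}/\eps+\tO(1)$.

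On one more block let $\mathcal F(u)=z(T)$ and $(\mathcal Lu)_i=\eps\int_0^Te^{\ii\alpha_i(T-t)}u\,dt$. Then $|\mathcal F-\mathcal L|\le C\eps+\tO(\eps^2)$. By Lemma~\ref{obs}, $\{\mathcal Lu:|u|\le1\}$ contains the ball of radius $c\eps T/\sqrt N$. Lemma~\ref{brouwer} with $r=c\eps\delta^{-2}$ gives a control with $z(T)=0$.
\end{proof}

\section{Matching of the controls}

\begin{proposition}\label{upper}
Under (\ref{H1})--(\ref{H3}) we have $\eps\tau\le C\cR$.
\end{proposition}

\begin{proof}
\emph{Durations.} Let $\mu$ be a maximizer in (\ref{R}), and $\mathbf 1_i$ the unit mass at $i$. By homogeneity, $\Phi(\mu+h\mathbf 1_i)\le\sqrt{1+h}\,\cR$. Subtract $\Phi(\mu)$, divide by $h$ and let $h\downarrow0$. By monotone convergence, all $\mu(I_Q)$ are positive, and the numbers $t_Q=\sqrt{|Q|/\mu(I_Q)}$ satisfy
\begin{equation}\label{durations}
\sum_{Q:\,i\in I_Q}t_Q\le\cR\quad\text{for every }i,\qquad \sum_Q\frac{|Q|}{t_Q}=\cR .
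\end{equation}

\emph{Routes.} Put $p_+(Q)=\sup Q+|Q|$ and $p_-(Q)=\inf Q-|Q|$, and define $p_\pm$ in the same way for the dyadic parent $\widehat Q$ of $Q$. The \emph{leg} $(Q,\pm)$ is the uniform motion of a point from $p_\pm(\widehat Q)$ to $p_\pm(Q)$ in time $t_Q$. This point moves towards $Q$, and its distance from any $\alpha\in Q$ stays between $|Q|$ and $4|Q|$.

The intervals with $i\in I_Q$ and $|Q|\ge\ell_0$ form a chain in which each is a half of the preceding one. Their legs, with the sign of $\beta_i$, join into a monotone route towards $\alpha_i$. It begins at distance greater than $d_i$ from $\alpha_i$, and ends at a distance between $\ell_0$ and $2\ell_0<d_i$. The planned frequency of oscillator $i$ keeps its initial value until the moving point reaches it. It then follows the point, and stays at the end of the route.

\emph{Timetable.} First let the legs of $Q$ start at $s_Q=\sum_{Q'\supsetneq Q}t_{Q'}$. The legs of each route then follow one another without pauses. By (\ref{durations}), the route of $i$ runs within $[n_i\cR,(n_i+2)\cR]$ for an integer $n_i$. Start this route $n_i\cR$ earlier. Now all routes run within $[0,2\cR]$. For a given $Q$, at most two integers $n$ satisfy $n\cR\le s_Q<(n+2)\cR$. Counting both signs, at most four copies of the legs of $Q$ are used.

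\emph{Cost.} The plan is piecewise affine with $O(N\log(1/\delta))$ pieces, and its amplitudes lie in $[c\delta^5,\bar v]$. Consider a piece of duration $h$. The oscillators following one copy of a leg of $Q$ belong to one group. Their frequency changes by $O(h|Q|/t_Q)$, and $|\beta_i|\asymp\sqrt{|Q|}$ for them by (\ref{twist}). Hence
$\Lambda\le Ch(\sum|Q|/t_Q^2)^{1/2}$, where the sum is over the copies then running. By the Cauchy--Schwarz inequality and (\ref{durations}), the sum of $\Lambda$ over all pieces is at most
\[
C(2\cR)^{1/2}\Big(4\sum_Q|Q|/t_Q\Big)^{1/2}\le C\cR .
\]
The initial state is separated by (\ref{H1}). Apply Proposition~\ref{move} to each piece. At the end $|v|\le C\sqrt{N\ell_0}\le\delta^4$, and Lemma~\ref{terminal} applies. Thus
$\eps\tau\le C\cR+\tO(\eps^{1/30})+\delta^3$. It remains to recall that $\cR\ge c\delta$.
\end{proof}

\section{Comparison with an arbitrary control}\label{comparison}

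Take any motion of (\ref{syst}) from the given initial state. Set $v_i=\bar v+\delta$ whenever oscillator $i$ has a larger amplitude or is outside its well. Then $v_i$ is $\eps$-Lipschitz in $t$. Prolong the motion with $u=0$ to a whole number of blocks of length $T=\eps^{-1/5}$. Interpolate the amplitudes linearly between the ends of the blocks. This gives functions $v_i(s)$ of $s=\eps t\in[0,S]$, and we write $\omega_i(s)=\omega_i(v_i(s))$.

Call $i$ \emph{active} at time $s$ if $2\delta^6\le v_i(s)\le\bar v$. For such $i$, formula (\ref{block}) on the current block gives
\begin{equation}\label{slope}
v_i'(s)=\langle u\sigma_i^0\rangle+\tO(\eps^{3/5}).
\end{equation}
A \emph{cell} is an open dyadic interval of length $\ell_0/4$. For a cell $e$, let $\xi_e(s)$ be the largest $|v_i'(s)|$ over active $i$ with $\omega_i(s)\in e$, or zero if there are none. Then
\begin{equation}\label{bessel}
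\sum_e\xi_e(s)^2\le C .
\end{equation}
Indeed, choose one maximizing oscillator in each occupied cell, and treat even and odd cells separately. In each of the two families, the frequencies at the start of the block differ by at least $\ell_0/8$. Lemma~\ref{obs} gives $\|\sum p_i\sigma_i^0\|_2\le C|p|$. By duality $\sum\langle u\sigma_i^0\rangle^2\le C$, and (\ref{bessel}) follows from (\ref{slope}).

\begin{proposition}\label{lower}
Under (\ref{H1}) and (\ref{H3}) we have $\eps\tau\ge c\cR$.
\end{proposition}

\begin{proof}
Let the motion end at zero. By (\ref{scale}), the intervals shorter than $\ell_0$ contribute at most $C\sqrt{N\ell_0}\le\cR/2$ to $\Phi$. In this proof we keep only those with $|Q|\ge\ell_0$.

For $i\in I_Q$, the frequency $\omega_i(s)$ crosses the interval of points at distance between $|Q|/2$ and $|Q|$ from $\alpha_i$, on one side of $\alpha_i$. Inside it choose an open dyadic interval $P_{i,Q}$ of length $|Q|/4$. While $\omega_i(s)\in P_{i,Q}$, the oscillator is active and $|\beta_i|\asymp\sqrt{|Q|}$. Let $i(Q)\in I_Q$ minimize the slow time spent in $P_{i,Q}$. Denote this time by $h_Q>0$, and put $P_Q=P_{i(Q),Q}$. For fixed $i$ the intervals $P_{i,Q}$ are disjoint. Hence, for every probability measure $\mu$,
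\begin{equation}\label{first}
\sum_Q\mu(I_Q)h_Q\le S .
\end{equation}
We shall prove that
\begin{equation}\label{second}
\mathcal A:=\sum_Q|Q|/h_Q\le CS .
\end{equation}

Let $\lambda_Q$ be the power of two with $\lambda_Q\le\sqrt{|Q|}/h_Q<2\lambda_Q$. For each cell $e$ and each value $\lambda$, \emph{select} one shortest $Q$ among those with $P_Q\supset e$ and $\lambda_Q=\lambda$, if there are any. At most three intervals $Q$ of each length have $P_Q\supset e$. Summing a geometric series, we get
\[
\mathcal A\le8\sum_e\sum_{Q:\,P_Q\supset e}\frac{\lambda_Q|e|}{\sqrt{|Q|}}
\le C\sum_e\ \sum_{Q\text{ selected for }e}\frac{\lambda_Q|e|}{\sqrt{|Q|}} .
\]
Since oscillator $i(Q)$ crosses $e$, the ratio $|e|/\sqrt{|Q|}$ is at most $C\int|v'_{i(Q)}|\,ds$, the integral being over the times when $\omega_{i(Q)}(s)\in e$.

Fix $s$. Consider the intervals $Q$ selected for $e$ that have $\omega_{i(Q)}(s)\in e$. Their weights $\lambda_Q$ are distinct powers of two, so their sum is at most twice the largest one. Each $Q$ occurs in this way for at most one cell. By (\ref{bessel}) and the Cauchy--Schwarz inequality,
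\[
\mathcal A\le C\int_0^S\Big(\sum_{Q:\ \omega_{i(Q)}(s)\in P_Q}\lambda_Q^2\Big)^{1/2}ds
\le C\Big(S\sum_Q\lambda_Q^2h_Q\Big)^{1/2}\le C\sqrt{S\mathcal A}.
\]
This proves (\ref{second}).

Now (\ref{first}) and (\ref{second}) give $\sum_Q\sqrt{|Q|\mu(I_Q)}\le CS$, so $\cR\le CS$. The prolongation added at most $\eps^{4/5}$ to $S$, which is negligible because $\cR\ge c\delta$.
\end{proof}

\section{The final results}\label{final}

Propositions~\ref{upper} and~\ref{lower} give the main theorem.

\begin{theorem}\label{main}
Let the compact class $\mathcal V$ satisfy {\rm(i)} and {\rm(ii)}. There are an absolute constant $A$ and positive constants $\delta_0,c,C$, depending only on $\mathcal V,L,\bar v$, with the following property. For any number of oscillators with potentials in $\mathcal V$, under conditions (\ref{H1})--(\ref{H3}) and for all initial phases,
\[
c\,\frac{\cR}{\eps}\le\tau\le C\,\frac{\cR}{\eps}.
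\]
\end{theorem}

\begin{theorem}\label{log}
Under the hypotheses of Theorem~\ref{main}:
\begin{itemize}
\item[A)] Always $\eps\tau\le C\log2N$.
\item[B)] If $v_i^0\ge h$ for all $i$ and $|\alpha_i-\alpha_j|\ge h/N$ for $i\ne j$, then $\eps\tau\ge c_h\log2N$, where $c_h>0$ depends also on $h>0$.
\item[C)] If all $\alpha_i$ lie in a fixed set of upper box dimension less than one, then $\eps\tau$ is bounded independently of $N$.
\item[D)] If $\max d_i\le\min_{i\ne j}|\alpha_i-\alpha_j|$, then $\eps\tau\asymp|v^0|$, as in the linear theory.
\end{itemize}
\end{theorem}

\begin{proof}
We have $n(\ell)\le\min(N,C/\ell)$, and $n(\ell)=0$ for $\ell>C$. Summing (\ref{scale}) over dyadic $\ell$ gives A. In case C, $n(\ell)\le C'\ell^{-\gamma}$ with $\gamma<1$ and $C'$ depending on the set, and the sum converges.

In case B take the uniform measure $\mu$. For $1/N\le\ell\le ch^2$, the sets $I_Q$ with $|Q|=\ell$ cover all indices, and $\mu(I_Q)\le(1+1/h)\ell$. So each such $\ell$ contributes at least $(1+1/h)^{-1/2}$ to $\Phi$. For bounded $N$ use $\cR\ge ch$.

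In case D each $I_Q$ has one element. Hence $\Phi(\mu)\asymp\sum\sqrt{d_i\,\mu(\{i\})}$ and $\cR\asymp(\sum d_i)^{1/2}$.
\end{proof}

For example, release $N\ge2$ pendulums $\ddot x_i+(1+i/N)^2\sin x_i=\eps u$ from rest at the angle $1/2$. Their initial frequencies are proportional to $1+i/N$, so we may take $\delta=c/N$. Thus
\[
\tau\asymp\eps^{-1}\log N\qquad\text{for all }\eps\le cN^{-A}.
\]
For the linearized pendulums, a control that stops the system at time $T$ satisfies $v_i^0=\eps|\int_0^Tue^{\ii\alpha_it}dt|$. So (\ref{sieve}) and duality give $T\ge c\,\eps^{-1}\sqrt N$ in the same range. Averaging (\ref{polar}) over independent phases predicts the same lower bound, since the mean of $|\sum p_i\sigma_i|$ is at most $|p|$. That prediction is therefore too large by a factor of at least $c\sqrt N/\log N$.

Identical oscillators in different states never reach zero together, by uniqueness for the backward Cauchy problem. For them we consider the least time $\tau_\delta$ needed to make all amplitudes at most $\delta$.

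\begin{theorem}\label{identical}
Let $V_1=\dots=V_N\in\mathcal V$, write $m=m_i$, and assume (\ref{H1}) and (\ref{H3}). Then, uniformly in $N$,
\[
\eps\tau_\delta=\int_0^{\max v_i^0}\frac{dv}{m(v)}+O(\delta).
\]
\end{theorem}

\begin{proof}
By (\ref{slope}), an active oscillator satisfies $|v_i'|\le m(v_i)+\tO(\eps^{1/5})$. Applying this to the one with the largest initial amplitude gives the lower bound.

For the upper bound use the plan $v_i=\min(v_i^0,w)$, where $w$ decreases from $\max v_i^0$ to $\delta/2$. Divide this range into $O(\delta^{-2})$ steps of length at most $\delta^2$, with all $v_i^0$ among the division points. In each step only one group moves, and $|\beta|m$ varies by a factor $1+O(\delta)$. So $\Lambda_1=(1+O(\delta))\int dw/m(w)$, the integral being over the step. Now sum the second estimate of Proposition~\ref{move} over the steps.
\end{proof}

The controls constructed here are open-loop and use exact knowledge of the initial state. We do not prove that a robust feedback attains the same bounds. The best exponent $A$ and the constant in the logarithmic law also remain open.

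\end{document}
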